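# Merging learners that avoid returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is *decisive* if it never returns to an abandoned conjecture. Carlucci, Jain, Kinber and Stephan studied the two halves of this requirement: no return to a correct conjecture, and no return to a wrong one. We ask whether a class is decisively learnable as soon as each half is met by some learner. For behaviourally correct learning the answer has a sharp threshold. It is yes for all classes that are learnable with vacillation between two grammars, and no for a class that is learnable with vacillation between three. We also ask whether a learner that avoids returns can be merged with one that converges in a stronger sense. This fails for decisiveness: some class has an explanatory learner and a decisive learner, but no learner that is both. It succeeds for vacillatory learners that avoid returns to overgeneralizing conjectures. These results determine exactly which combinations of the criteria in the diagram of Carlucci, Jain, Kinber and Stephan a class can satisfy.

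## 1 Introduction

A child who says "went", later "goed", and finally "went" again has returned to an abandoned behaviour. Such U-shaped development has led learning theorists to ask when an algorithmic learner is forced to take up a conjecture for a second time; see the survey [4].

The answer depends on the mode of convergence. Fulk, Jain and Osherson [10] showed that returns are sometimes unavoidable in behaviourally correct (**Bc**) learning. Baliga, Case, Merkle, Stephan and Wiehagen [2] showed the same for explanatory (**Ex**) learning, although returns to *correct* conjectures can be avoided there. Carlucci, Case, Jain and Stephan [5] proved that a class learnable with vacillation between two grammars has a non U-shaped **Bc**-learner, and that this fails for three grammars.

Carlucci, Jain, Kinber and Stephan [6] introduced prohibitions on returning to *wrong* conjectures. In particular, they proved that the two halves of decisiveness give incomparable criteria, **WrDBc** and **NUShBc**. Later work has related decisiveness to further restrictions [12] and has provided normal forms for **Bc**-learners [13].

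A single learner that obeys both halves is decisive. But a class may lie in **WrDBc** because of one learner and in **NUShBc** because of another. Can the two be merged? We consider this question and two companions suggested by [6].

(a) Is **WrDBc** ∩ **NUShBc** = **DecBc**? That is, when returns are necessary, is one particular kind of return always necessary?

(b) Is **TxtEx** ∩ **DecBc** = **DecEx**? By [6], finite vacillation does not help a decisive learner. Can semantic convergence help it on a class that already has an explanatory learner?

(c) Is $\mathbf{TxtFex}_a\cap\mathbf{OGDFex}_*=\mathbf{OGDFex}_a$? That is, if a vacillatory learner can avoid returning to overgeneralizations, can it do so with no additional vacillation?

To our knowledge these questions have not been considered before. The answers are no, no and yes. Thus there is a class for which the designer of a learner may choose which kind of return to avoid, but cannot avoid both.

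Sections 2 and 3 give notation, definitions and the results we quote. Section 4 answers (b) in Theorem 5, and Section 5 answers (c) in Theorem 11. Section 6 answers (a) and locates the threshold (Theorems 13 and 14).

Theorem 13 also gives $\mathbf{OGDFex}_*\subseteq\mathbf{NUShBc}$. This is open question (c) in the manuscript of [6] whose numbering we follow. We have not compared that manuscript with the printed version, and claim no priority for this by-product.

Section 7 shows that no further relations hold among the criteria.

## 2 Notation and Preliminaries

We follow [16] for recursion theory. $\mathcal N$ is the set of natural numbers, $\subset$ is proper inclusion, and $INIT_s=\{0,\dots,s\}$. Cantor's pairing function is $\langle\cdot,\cdot\rangle$, with first projection $\pi_1$. The r.e. set with grammar $i$ is $W_i$, and $W_{i,s}$ is the finite part enumerated within $s$ steps.

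A *text* $T$ is an infinite sequence over $\mathcal N\cup\{\#\}$. It is a text for $\mathrm{content}(T)$, the set of numbers occurring in it. Its initial segment of length $n$ is $T[n]$. The empty sequence is $\lambda$, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. The set of finite sequences with content included in $L$ is $\mathrm{SEG}(L)$. A *learner* is a total recursive map from finite sequences to grammars. We say that $\mathbf M$ *conjectures* the set $W_{\mathbf M(\sigma)}$ on $\sigma$.

**Definition 1** [7,9,11] Let $a\in\{1,2,\dots,*\}$, where "at most $*$" means "finitely many".

(a) $\mathbf M$ **TxtBc**-*identifies* $L$ if, on each text for $L$, almost all its outputs are grammars for $L$.

(b) $\mathbf M$ $\mathbf{TxtFex}_a$-*identifies* $L$ if, on each text for $L$, almost all its outputs lie in some set of at most $a$ grammars for $L$.

(c) **TxtEx** is $\mathbf{TxtFex}_1$.

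A learner identifies a class if it identifies each member. The name of a criterion also denotes the collection of identifiable classes.

If $\mathbf M$ **TxtBc**-identifies $L$, then it has a *locking sequence* on $L$. This is a $\sigma\in\mathrm{SEG}(L)$ such that $\mathbf M$ conjectures $L$ on every extension of $\sigma$ in $\mathrm{SEG}(L)$; see [3] and [6, Section 2].

## 3 Criteria that Restrict Returns

**Definition 2** [2,6,14] $\mathbf M$ *returns to* $X$ on $T$ if there are $m<n<t$ such that
$$W_{\mathbf M(T[m])}=W_{\mathbf M(T[t])}=X\neq W_{\mathbf M(T[n])}.$$
On a text for $L$, the learner is

(a) *decisive* (**Dec**) if it returns to no set;

(b) *non U-shaped* (**NUSh**) if it does not return to $L$;

(c) *Wr-decisive* (**WrD**) if it returns to no $X\ne L$;

(d) *OG-decisive* (**OGD**) if it returns to no $X\supset L$.

A criterion such as **WrDBc** asks for one learner that identifies the class and obeys the restriction on all texts for its members. All these criteria are closed under subclasses.

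**Theorem 3** (a) [2] $\mathbf{TxtEx}\not\subseteq\mathbf{DecBc}$.

(b) [6, Corollary 23] $\mathbf{TxtEx}=\mathbf{OGDEx}$.

(c) [6, Figure 1] Each criterion in that figure equals one of **DecEx**, **DecBc**, **WrDBc**, **NUShBc**, $\mathbf{OGDFex}_a$, $\mathbf{TxtFex}_a$ and **TxtBc**.

(d) [6, Theorem 30 and its proof] There are classes $\mathcal C_n\notin\mathbf{TxtFex}_{n-1}$, for $n\ge2$, and a single learner that $\mathbf{OGDFex}_n$-identifies $\mathcal C_n$ for every $n$. Each member of $\mathcal C_n$ is a nonempty subset of some column $\{\langle j,x\rangle\mid x\in\mathcal N\}$.

For diagonalization we fix a uniformly recursive list $\mathbf M_0,\mathbf M_1,\dots$ of total learners that contains a witness for every class in **DecEx**, **DecBc** or **NUShBc**. It is obtained by the usual delay. On $\sigma$, the learner $\mathbf M_e$ copies the output of program $e$ on the longest $\tau\subseteq\sigma$ such that the program halts within $|\sigma|$ steps on all prefixes of $\tau$. If there is no such $\tau$, it outputs a fixed grammar that waits for the output of program $e$ on $\lambda$ and simulates it.

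Call $\mathcal L$ *thin* if some finite set is contained in no member of $\mathcal L-\{\mathcal N\}$. The next lemma restates the case distinction behind [6, Theorem 21].

**Lemma 4** *Suppose that $\mathcal N\in\mathcal L\in\mathbf{TxtBc}$, or that $\mathcal L\in\mathbf{WrDBc}-\mathbf{DecBc}$. Then $\mathcal L$ is thin.*

**Proof.** If $\mathcal N\in\mathcal L$, take the content of a locking sequence for $\mathcal N$. Otherwise, a Wr-decisive learner for $\mathcal L$ completes a return to some $X$ on an initial segment $\tau$ of a text for a member of $\mathcal L$. Every member containing $\mathrm{content}(\tau)$ must equal $X$. Thus $X\in\mathcal L$, and there is a $w\notin X$. No member contains $\mathrm{content}(\tau)\cup\{w\}$. ∎

## 4 Explanatory Learning

We first show that syntactic convergence and decisiveness can each be attainable without being attainable together.

As in the diagonalizations of [2,12], we sort languages by their least missing element and arrange that the opponent never conjectures $\mathcal N$. The trap for the opponent, a finite language inside one of its conjectures, goes back to [1,10]. The additional task here is to keep the class decisively learnable while every such trap is sprung.

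**Theorem 5** $\mathbf{DecEx}\subset\mathbf{TxtEx}\cap\mathbf{DecBc}$.

**Proof.** Only strictness needs proof. The *level* of a set $X\neq\mathcal N$ is $\min(\mathcal N-X)$. Put $C_x=\mathcal N-\{x\}$ and $C_{x,s}=INIT_s-\{x\}$. Let $(\mathbf Q_r,\rho_r)_{r\in\mathcal N}$ effectively list all pairs of a learner $\mathbf M_e$ and a finite sequence. Allowing repetitions, we may assume that all numbers in $\rho_r$ are below $r$.

From stage $x$ on, level $x$ has a *mark* $t_x$ and a *task*. The task is either "test $r$" or "serve $r$ with $z$". A testing level also has a sequence $\sigma_x$, and it may have *fired*.

**Stage $s$.** For $x=0,\dots,s$, in this order, do the following.

1. Say that $(r,z)$ *applies at* $x$ if
   - some level $x'<x$ tests $r$, has fired, and has $\mathbf Q_r(\sigma_{x'})=z$;
   - $W_{z,s}$ has level $x$; and
   - no level below $x$ serves $r$.

   If some pair applies, then $x$ serves $r$ with $z$ for the lexicographically least such pair. Otherwise $x$ tests $\pi_1(k)$, where $k$ is the number of testing levels below $x$.

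2. If $x=s$ or the task of $x$ has just changed, set $t_x=s$. If this new task is to test $r$, declare $x$ unfired and let $\sigma_x$ be $\rho_r$ followed by a listing of $C_{x,s}$.

3. If step 2 did not apply, $x$ tests $r$, and $x$ has not fired, proceed as follows.
   - (a) If $\mathrm{content}(\sigma_x)\subset W_{\mathbf Q_r(\sigma_x),s}-\{x\}$, then $x$ fires.
   - (b) Otherwise look for $\tau\in\mathrm{SEG}(C_{x,s})$ with $|\tau|\le s$ and $\mathbf Q_r(\sigma_x\tau)\ne\mathbf Q_r(\sigma_x)$. If there is one, append the first such $\tau$ and a listing of $C_{x,s}$ to $\sigma_x$, and set $t_x=s$.

A level $x$ tests only numbers $r\le x$. Hence a testing level always has $\mathrm{content}(\sigma_x)=C_{x,t_x}$.

By induction, the task of each level $x$ settles. Indeed, the tasks and firing states below $x$ eventually stop changing. After that only finitely many $z$ are relevant in step 1, and each $W_{z,s}\cap INIT_x$ settles. From now on, tasks and firing refer to the final task unless a stage is mentioned.

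Distinct serving levels serve distinct numbers, and each number served is tested somewhere. So infinitely many levels are testing levels. By step 1, every $r$ is then tested by infinitely many levels.

Let $\mathcal L$ contain the following languages for each $x$:

- $W_z$, if $x$ serves some $r$ with $z$;
- $C_x$, if $x$ tests and never fires;
- $E_x=\mathrm{content}(\sigma_x)$ and $Z_x=W_{\mathbf Q_r(\sigma_x)}-\{x\}$, if $x$ tests $r$ and fires.

These languages have level $x$, and $E_x\subset Z_x$.

**Claim 6** $\mathcal L\in\mathbf{TxtEx}\cap\mathbf{DecBc}$.

**Proof.** On an input $\eta$ of length $n$, let $x\le n$ be the level of $\mathrm{content}(\eta)$. Both learners consult the state of level $x$ after stage $n$. On a text for a member of $\mathcal L$, the value $x$ is nondecreasing and converges to the level of that member.

The explanatory learner outputs $z$ at a serving level, and a fixed grammar for $C_x$ at an unfired testing level. At a fired level it outputs a canonical grammar for $E_x$ if $\mathrm{content}(\eta)\subseteq E_x$, and a fixed grammar for $Z_x$ otherwise. It converges to a correct grammar.

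The decisive learner first selects an *intended set*, using the values after stage $n$:

- $W_z-\{x\}$, if $x$ serves with $z$;
- $C_{x,t_x}$, if $x$ tests and $\mathrm{content}(\eta)\subseteq C_{x,t_x}$;
- otherwise $C_x$ if $x$ has not fired, and $Z_x$ if it has.

Its grammar then follows the stages $s\geq n$. While the mark of $x$ stays in place, it enumerates the intended set, admitting only numbers up to $s$ at stage $s$. If the mark moves, it abandons the intended set. At this and every later move of the mark, to $s$ say, it enumerates $C_{x,s}$.

The resulting conjecture is the intended set if the mark never moves after stage $n$. It is $C_{x,t}$ if the last move is to $t>n$, and it is $C_x$ if the mark moves infinitely often. In each case it has level $x$. So it suffices to consider the conjectures made at one level.

If the mark moves infinitely often, all these conjectures equal $C_x$, which is then the only member of $\mathcal L$ of level $x$. Otherwise let $t$ be the last mark. Along a text the conjectures form constant blocks, some possibly empty, in the order
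$$C_{x,t},\ W_z\quad\text{(serving level)},\qquad C_{x,t},\ C_x,\ Z_x\quad\text{(testing level)}.$$
The block $Z_x$ occurs only if $x$ fires, and then $Z_x\ne E_x=C_{x,t}$. So there is no return. On a text for $E_x$ the learner stays in the first block. On a text for $W_z$, for $C_x$ at a level that never fires, or for $Z_x$, it ends in the corresponding block. This proves the claim.

**Claim 7** $\mathcal L\notin\mathbf{DecEx}$.

**Proof.** Suppose that $\mathbf Q=\mathbf M_e$ **DecEx**-identifies $\mathcal L$. As $\mathcal L$ has members of every level, every finite sequence begins a text for a member.

There is a $\rho$ such that $\mathbf Q$ conjectures $\mathcal N$ on no extension of $\rho$. If $\mathbf Q$ never conjectures $\mathcal N$, take $\rho=\lambda$. Otherwise extend a sequence on which it does until it conjectures a member of $\mathcal L$, and use decisiveness. Fix $r$ with $(\mathbf Q_r,\rho_r)=(\mathbf Q,\rho)$.

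Every level $x$ that tests $r$ fires. Suppose not, so that $C_x\in\mathcal L$. If step 3(b) extends $\sigma_x$ infinitely often, it builds a text for $C_x$ on which $\mathbf Q$ diverges. If it does not, then $\mathbf Q$ is constant on the extensions of the final $\sigma_x$ in $\mathrm{SEG}(C_x)$. Thus $W_{\mathbf Q(\sigma_x)}=C_x$, and step 3(a) eventually applies. Both cases are contradictory.

For $x$ testing $r$, put $Y_x=W_{\mathbf Q(\sigma_x)}$. Then $E_x\subset Y_x\neq\mathcal N$. We show that some such $Y_x$ is in $\mathcal L$.

This is immediate if $r$ is served. If it is not, choose $x$ testing $r$ above all levels that serve numbers below $r$. Let $y\ge x$ be the level of $Y_x$. If $y>x$, then $(r,\mathbf Q(\sigma_x))$ applies at $y$ at almost all stages. So $y$ serves some $r'\le r$, which is impossible. Hence $y=x$ and $Y_x=Z_x\in\mathcal L$.

Now $\mathbf Q$ conjectures $Y_x$ on $\sigma_x$, and $E_x$ on some $\sigma_x\#^k$. When this sequence is continued by a text for $Y_x$, it returns to $Y_x$. This contradiction proves the claim and the theorem. ∎

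## 5 Vacillatory Learning

Our positive results rest on finite lists of grammars extracted from a vacillatory learner. The lists are a vacillatory form of locking sequences, as in [5,7]. The alternation condition comes from the proof of [6, Theorem 31].

**Definition 8** A *guess* for $\mathbf M$ is a pair $(\alpha,D)$ of a finite sequence and a nonempty finite set of grammars.

(a) A set $X$ *refutes* the guess if $\mathbf M(\alpha\beta)\notin D$ for some $\beta\in\mathrm{SEG}(X)$.

(b) The guess *fits* $L$ if $\mathrm{content}(\alpha)\subseteq L$ and $L$ does not refute it.

(c) The guess is *alternating* if for all $i,j\in D$ there are $\alpha_1\subseteq\alpha_2\subseteq\alpha_3\subseteq\alpha$ on which $\mathbf M$ outputs $i,j,i$ respectively.

Refutation passes to supersets, and it is an r.e. condition in a grammar for $X$.

**Lemma 9** *Suppose $\mathbf M$ $\mathbf{TxtFex}_a$-identifies $L$.*

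(a) *Some alternating guess $(\alpha,D)$ fits $L$, where $D$ consists of at most $a$ grammars, all for $L$.*

(b) *Every guess that fits $L$ contains a grammar for $L$.*

(c) *Suppose also that $\mathbf M$ is OG-decisive on all texts for $L$. Let $(\alpha,D)$ be alternating, with $\mathrm{content}(\alpha)\subseteq L$ and $W_i\supset L$ for some $i\in D$. Then $W_j=W_i$ for all $j\in D$, and the guess does not fit $L$.*

**Proof.** (a) Suppose no guess with at most $a$ grammars fits $L$. List the nonempty sets of at most $a$ grammars, each infinitely often. For each listed set in turn, append the next symbol of a fixed text for $L$, and then extend within $\mathrm{SEG}(L)$ so that the output lies outside the set. On the resulting text for $L$ the learner fails, a contradiction.

So take a fitting guess with $D$ of least cardinality. By minimality, beyond every extension of $\alpha$ in $\mathrm{SEG}(L)$, each $i\in D$ is output on a further such extension. Hence some text for $L$ extending $\alpha$ makes $\mathbf M$ output every $i\in D$ infinitely often. All these grammars are therefore correct. Replacing $\alpha$ by a long initial segment of this text makes the guess alternating.

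(b) Consider a text for $L$ that extends $\alpha$.

(c) If $W_j\ne W_i$, the outputs $i,j,i$ form a return to $W_i$ on a text for $L$. The last assertion follows from (b). ∎

**Lemma 10** *Let $G$ be a decidable set of guesses for $\mathbf M$ that contains $(\lambda,\{\mathbf M(\lambda)\})$. While reading a text $T$, one can effectively divide time into consecutive periods, each carrying a guess $(\alpha,D)\in G$, so that the following hold.*

(a) *The data seen at the start of a period include $\mathrm{content}(\alpha)$ and refute the guesses of all earlier periods.*

(b) *If some guess in $G$ fits $\mathrm{content}(T)$, then there is a last period, and its guess fits $\mathrm{content}(T)$.*

**Proof.** List $G$ as $(\alpha_k,D_k)_{k\in\mathcal N}$, with each member occurring infinitely often. Call $k$ *eliminated* at time $n$ if $k\le n$ and $\mathbf M(\alpha_k\beta)\notin D_k$ for some $\beta\in\mathrm{SEG}(\mathrm{content}(T[n]))$ with $|\beta|\le n$.

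Start a period at time 0, and whenever the current $k$ is eliminated. Use the least non-eliminated $k$ with $\mathrm{content}(\alpha_k)\subseteq\mathrm{content}(T[n])$. The copies of $(\lambda,\{\mathbf M(\lambda)\})$ ensure that one exists. This gives (a).

For (b), let $k^*$ be the least number of a fitting guess. From some time on, any new period would use $k^*$, which is never eliminated. So there is a last period. Its guess fits because its number is never eliminated. ∎

We shall *spoil* certain conjectures by turning them into sets that cannot recur. This is the poisoning technique of [2,8,12].

**Theorem 11** *For all $a$, $\mathbf{TxtFex}_a\cap\mathbf{OGDFex}_*=\mathbf{OGDFex}_a$.*

**Proof.** The inclusion from right to left is trivial. Let $\mathbf M$ $\mathbf{TxtFex}_a$-identify $\mathcal L$, and let $\mathbf M'$ $\mathbf{OGDFex}_*$-identify $\mathcal L$. Apply Lemma 10 to the guesses for $\mathbf M$ with at most $a$ grammars, and to the alternating guesses for $\mathbf M'$. Begin a new joint period whenever either procedure begins a period.

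Consider a joint period that starts at time $p$, with guesses $(\alpha,D)$ and $(\alpha',D')$. Put
$$I=\bigcap_{j\in D'}W_j,\qquad V_i=I\cup\bigcup\{W_{i,s}\mid(\exists j\in D')[W_{i,s}\subseteq W_j]\}\quad(i\in D).$$
Since $D'$ is finite, each $V_i$ is contained in a single $W_j$ with $j\in D'$.

Define grammars $g_i$, for $i\in D$, by one procedure. It enumerates the sets $V_i$ and meanwhile searches for evidence that $I$ refutes one of the two guesses. If it finds such evidence, the period is *spoiled*. The procedure then stops and completes all the sets to the same $INIT_{\langle p,m\rangle}$, for a sufficiently large $m$.

At time $n$ in this period, output $g_i$ for the least $i$ that maximizes
$$\max\{k\le n\mid\mathrm{content}(T[k])\subseteq W_{g_i,n}\}.$$

Let $T$ be a text for $L\in\mathcal L$. In the last period both guesses fit $L$. By Lemma 9(b), $I\subseteq L$, so this period is not spoiled, and some $V_i$ equals $L$. By Lemma 9(c), no $V_i$ properly contains $L$. Thus the displayed quantity is bounded for the wrong $g_i$ and tends to infinity for the correct ones. This gives $\mathbf{TxtFex}_a$-identification.

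In an earlier period, $L$ refutes one of the guesses. Suppose that some $V_i\supset L$ there. Then some $W_j\supset L$ with $j\in D'$, and Lemma 9(c) gives $I\supset L$. So the period is spoiled.

Consequently, proper supersets of $L$ are conjectured only in spoiled periods. Each spoiled period has just one conjectured set, and different spoiled periods have different sets. Hence the learner is OG-decisive. ∎

## 6 Behaviourally Correct Learning

We begin with classes of at most two languages. Each such class is easy to learn, but we need a learner obtained *effectively* from the two grammars. It must also be decisive on texts for other languages, since it will be run on guesses that later turn out not to fit. The construction holds back the most recently enumerated number until the data confirm it or another number appears.

**Lemma 12** *From grammars for $U$ and $V$ one can compute a learner that **TxtBc**-identifies both sets, conjectures only subsets of $U\cup V$, and is decisive on every text.*

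**Proof.** Choose enumerations with $U_0=V_0=\emptyset$ in which each stage adds at most one number, to only one of the sets. Put $S_s=U_s\cup V_s$. Let $\ell_s$ be the number that most recently entered this union, and let $S_s^-=S_s-\{\ell_s\}$. If $S_s$ is empty, let $S_s^-=\emptyset$. The sets $S_s^-$ increase with $s$. Their union $S^-$ equals $U\cup V$ if $U\cup V$ is infinite.

Let $z_s$ be the least element of the symmetric difference of $U_s$ and $V_s$, or $\infty$ if there is none. Call $s$ *critical* if $s=0$ or $z_s\ne z_{s-1}$.

On input $T[n]$, put $C_n=\mathrm{content}(T[n])\cap S_n$. For $s\ge n$ use the following notation.

- $t$ is the last critical stage up to $s$, and $Y=S_t^-$.
- $R$ is the one of $U,V$ that was not the first to receive $\ell_t$. If $S_t=\emptyset$, take $R=U$.
- $P$ is $U$ if $[z_s\in C_n\Leftrightarrow z_s\in U_s]$, and $V$ otherwise.

Write $R_s$ and $P_s$ for the corresponding approximations. The learner conjectures $\bigcup_{s\ge n}H_s$, where
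$$H_s=\begin{cases}
Y,&\text{if }C_n\subseteq Y\text{ and }n<t;\\
R_s\cap Y,&\text{if }C_n\subseteq Y\text{ and }n\ge t;\\
C_n\cup(P_s\cap S_s^-),&\text{if }C_n\not\subseteq Y\text{ and }C_n\subseteq S_s^-;\\
C_n,&\text{if }C_n\not\subseteq S_s^-.
\end{cases}$$
Note that always $H_s\subseteq C_n\cup S_s^-$.

*Case 1: There are infinitely many critical stages.*

Then $U=V$ and this set is infinite, since otherwise $z_s$ would settle. By the first clause, every conjecture equals $U$.

*Case 2: There is a last critical stage $t$.*

Let $Y$, $R$ and $z=z_t$ have their final values. Either $z$ belongs to exactly one of $U,V$, or $z=\infty$ and $U=V$. For fixed $n$, the choice of $P$ is constant from stage $\max(n,t)$ on, and $P$ agrees with $C_n$ on $z$.

Stages $s$ with $n\le s<t$ contribute nothing beyond what later stages contribute. Indeed, if $C_n\subseteq Y$, then $H_s\subseteq Y=H_t$. If $C_n\not\subseteq Y$, then $\ell_t\in C_n\subseteq S_n$. In that case $\ell_s=\ell_t$ and $H_s=C_n=H_t$.

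The sets $C_n$ increase with $n$. So on any text the conjectures form the following consecutive blocks, some possibly empty.

| Block | Condition | Conjecture |
|---|---|---|
| 1 | $C_n\subseteq Y$, $n<t$ | $Y$ |
| 2 | $C_n\subseteq Y$, $n\ge t$ | $R\cap Y$ |
| 3 | $C_n\not\subseteq Y$, $C_n\subseteq S^-$, $z\notin C_n$ | $C_n\cup(P\cap S^-)$, with $z\notin P$ |
| 4 | $C_n\not\subseteq Y$, $C_n\subseteq S^-$, $z\in C_n$ | $C_n\cup(P\cap S^-)$, with $z\in P$ |
| 5 | $C_n\not\subseteq S^-$ | $C_n$ |

Blocks 1 and 2 together contain at most one change of conjecture, and within each other block the conjectures increase. Only blocks 1 and 2 have conjectures inside $Y$. Only block 5 has conjectures not inside $S^-$. Blocks 3 and 4 differ on $z$. Hence there is no return.

Finally, let $T$ be a text for $L\in\{U,V\}$, so that $\bigcup_nC_n=L$.

- If $L\subseteq Y$, then either $Y=L=\emptyset$, or $L$ omits $\ell_t$ and equals $R$. So block 2 is correct.
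- If $L\not\subseteq S^-$, then $U\cup V$ is finite, and block 5 eventually gives $C_n=L$.
- Otherwise the learner ends in block 3 or 4 with $P=L$, and conjectures $L$. ∎

The next theorem is the positive half of the answer to question (a). For $\mathbf{TxtFex}_2$, its part (b) is due to [5].

**Theorem 13** *Let $\mathcal L\in\mathbf{TxtFex}_2\cup\mathbf{OGDFex}_*$.*

(a) *If $\mathcal L$ is thin, then $\mathcal L\in\mathbf{DecBc}$.*

(b) $\mathcal L\in\mathbf{NUShBc}$.

(c) *If $\mathcal L\in\mathbf{WrDBc}$, then $\mathcal L\in\mathbf{DecBc}$.*

**Proof.** Apply Lemma 10 to a learner for $\mathcal L$. Use guesses with at most two grammars in the $\mathbf{TxtFex}_2$ case, and alternating guesses in the $\mathbf{OGDFex}_*$ case. Suppose that time $n$ lies in a period with guess $(\alpha,D)$, and let $F$ be the set of data seen at the start of that period. We define a provisional conjecture $X_n$.

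In the first case write $D=\{i,j\}$, possibly with $i=j$. Run the learner of Lemma 12 for $W_i-F$ and $W_j-F$ on $T[n]$, with the elements of $F$ replaced by $\#$. Let $X_n$ be the union of $F$ and its conjecture, which is disjoint from $F$. In the second case let
$$X_n=F\cup\bigcup\{W_i\mid i\in D,\ \mathrm{content}(T[n])\subseteq W_i\}.$$

In both cases a grammar for $X_n$ is computable from $T[n]$. On a text for $L\in\mathcal L$ we have:

(I) $X_n$ refutes the guesses of all earlier periods;

(II) within one period, the sequence of sets $X_n$ has no return;

(III) $X_n=L$ for almost all $n$.

Property (I) holds because $F\subseteq X_n$. In the first case, (II) and (III) follow from Lemmas 12 and 9(b). In the second case, $X_n$ decreases within a period, which gives (II). The last list contains a grammar for $L$ and none for a proper superset of $L$, by Lemma 9. This gives (III).

(a) Let the finite set $A$ witness thinness. Once $A\subseteq\mathrm{content}(T[n])$, conjecture $\mathcal N$. Before that, output a grammar that enumerates $X_n$ until it discovers that $X_n$ contains $A$ or refutes the current guess. If this happens, the conjecture is *spoiled*. It is then completed to $INIT_{\langle n,m\rangle}$, with $m$ large enough to cover $A$ and everything already enumerated.

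The learner identifies $\mathcal N$. Any other $L\in\mathcal L$ neither contains $A$ nor refutes the last guess, so it is identified by (III).

The conjectures made after $A$ has been seen form a final block, and no earlier conjecture equals $\mathcal N$. A spoiled conjecture differs from every other spoiled one by its maximum. It differs from every unspoiled one by containing $A$.

It remains to consider equal unspoiled conjectures $X_m=X_t$ with $m<t$. By (I), the times $m$ and $t$ lie in the same period. By (II), $X_n=X_m$ whenever $m\le n\le t$. Spoiling depends only on the set $X_n$ and the guess, so these conjectures are unspoiled too. Thus there is no return.

(b) If $\mathcal N\in\mathcal L$, use Lemma 4 and (a). Otherwise conjecture $\mathcal N$ if $X_n$ refutes the current guess, and $X_n$ if it does not. A grammar for this set is computable from $T[n]$. By (III) the learner identifies $L$.

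Suppose its conjecture at time $m$ is $L$. Then $X_m=L$, and $L$ does not refute the current guess. So the current period is the last. By (II) and (III), all later conjectures equal $L$.

(c) This follows from Lemma 4 and (a). ∎

With three grammars the two halves of decisiveness can no longer be merged. In the proof of [6, Theorem 36], withdrawn conjectures are all sent to one common set. We build two learners that differ only in the choice of that set. An opponent that follows the first choice is made to return to a correct conjecture. One that follows the second is made to return to a wrong conjecture.

**Theorem 14** (a) $\mathbf{TxtFex}_3\cap\mathbf{WrDBc}\cap\mathbf{NUShBc}\not\subseteq\mathbf{DecBc}$.

(b) $\mathbf{TxtFex}_3\cap\mathbf{WrDBc}\not\subseteq\mathbf{NUShBc}$.

**Proof.** Write $[e,x]=4\langle e,x\rangle+1$; the unused numbers will be needed in Section 7. For each $e$ we work against $\mathbf Q=\mathbf M_e$ with the sets
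$$G=\{[e,x]\mid x\ge0\},\qquad C=\{[e,x]\mid x\ge1\},\qquad C_s=\{[e,x]\mid1\le x\le s\}.$$

The construction runs in stages, uniformly in $e$. Each stage performs one more step of the current search and makes at most one change of phase. The phase *at* a stage is the phase at its end. At stage 0 we enter phase 1 with $\rho=\lambda$. Below, $t$ is the stage at which the current phase was entered.

**Phase 1.** Search for $\sigma\in\mathrm{SEG}(C)$, properly extending $\rho$, such that
$$C_{t+1}\subseteq\mathrm{content}(\sigma)\subset W_{\mathbf Q(\sigma)}.$$
At stage $s$ accept only sequences in $\mathrm{SEG}(C_s)$. On success put $E=\mathrm{content}(\sigma)$, $Z=W_{\mathbf Q(\sigma)}$ and $k=0$, and enter phase 2.

**Phase 2.** Search for $\tau\in\mathrm{SEG}(C)$, properly extending $\sigma\#^k$, such that $C_{t+1}\subseteq W_{\mathbf Q(\tau)}$. On success put $Z'=W_{\mathbf Q(\tau)}$ and enter phase 3.

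**Phase 3.** Wait until one of the following is discovered.

- (A) $Z\cup Z'\not\subseteq C$. Then put $\rho=\tau$ and enter phase 1.
- (B) $W_{\mathbf Q(\sigma\#^k)}\not\subseteq E$. Then increase $k$ by one and enter phase 2.

There are four possible outcomes. They determine a class $\mathcal S_e$, in terms of the final values of the variables.

| Outcome | Description | $\mathcal S_e$ |
|---|---|---|
| 1 | phase 1 at infinitely many stages | $\{C\}$ |
| 2 | not outcome 1, and (B) is executed infinitely often | $\{E\}$ |
| 3 | phase 2 at almost all stages | $\{C\}$ |
| 4 | phase 3 at almost all stages | $\{E,Z\}$ if $Z\ne Z'$; $\{G\}$ if $Z=Z'$ |

Let $\mathcal S'_e$ be $\{E,Z\}$ in outcome 4, and $\mathcal S_e$ in the other outcomes. Put $\mathcal S=\bigcup_e\mathcal S_e$ and $\mathcal S'=\bigcup_e\mathcal S'_e$. All their members are nonempty, and any datum reveals $e$. Our learners take $e$ from the first datum and ignore data outside the corresponding $G$.

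**Claim 15** $\mathcal S\notin\mathbf{DecBc}$ and $\mathcal S'\notin\mathbf{NUShBc}$.

**Proof.** If a search in phase 1 or 2 never ends, then $\mathbf Q$ does not identify $C$. If (A) is executed infinitely often, the sequences $\rho$ form a text for $C$ on which $\mathbf Q$ is wrong infinitely often. In outcome 2, $\mathbf Q$ fails on the text $\sigma\#\#\cdots$ for $E$.

In outcome 4, suppose that $\mathbf Q$ identifies $E$ and $Z$. It conjectures $Z$ on $\sigma$ and $E$ after enough pauses, so it is U-shaped on some text for $Z$. This deals with $\{E,Z\}$.

If $Z=Z'$, then $\mathbf Q$ conjectures $Z$ on $\sigma$, a subset of $E\subset Z$ on $\sigma\#^k$, and $Z$ on $\tau$. So it is not decisive on a text for $G$. This proves the claim.

**Claim 16** $\mathcal S\cup\mathcal S'\in\mathbf{TxtFex}_3$.

**Proof.** Let $U$ be the union of all values taken by $E$. Let $V$ be the union of the sets $W_{\mathbf Q(\sigma),s}\cap C_s$ over all stages $s$ in phase 3, using the current $\sigma$.

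When phase 1 is entered at stage $t$, all earlier contributions lie in $C_t$, and hence in the next $E$. So $U=E$ in outcomes 2–4, and $V=Z$ in outcome 4. Thus every member of $\mathcal S_e\cup\mathcal S_e'$ other than $G$ is one of $C,U,V$.

After seeing $[e,0]$, output a fixed grammar for $G$. Until then choose, among fixed grammars for $C,U,V$, an $i$ that maximizes
$$\max\{m\le n\mid\mathrm{content}(T[m])\subseteq W_{i,n}\text{ and }W_{i,m}\subseteq\mathrm{content}(T[n])\}.$$
This quantity tends to infinity for correct $i$ and is bounded for wrong $i$. This proves the claim.

**Claim 17** $\mathcal S\cup\mathcal S'\in\mathbf{WrDBc}$ and $\mathcal S\in\mathbf{NUShBc}$.

**Proof.** Define two r.e. sets, using the current $\tau$ at each stage:
$$B=\bigcup\{C_s\mid\text{phase 1 at stage }s\},$$
$$B'=B\cup\bigcup\{W_{\mathbf Q(\tau),s}\cap C_s\mid\text{phase 3 at stage }s\}.$$
In outcome 1 we have $B=B'=C$. In all other outcomes $B$ is finite, and in outcome 3 so is $B'$. In outcome 4,
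$$B\subset B'=Z'.\tag{$*$}$$
To see this, let $t$ be the stage of the last entry into phase 2. Then $B$ and all earlier contributions to $B'$ lie in $C_t$, whereas $C_{t+1}\subseteq Z'\subseteq C$.

The learner $\mathbf M$ conjectures $\mathcal N$ until it sees a datum, and $G$ once it has seen $[e,0]$. On any other input $T[n]$, its conjecture is given by the first applicable line:

1. $B$, if phase 1 holds at some stage $s\ge n$;
2. $E$, if $\mathrm{content}(T[n])\subseteq E$;
3. $C$, if phase 2 holds at some stage $s\ge n$;
4. $Z\cap C$, otherwise.

The learner $\mathbf M'$ is the same, with $B'$ in line 1.

Grammars for these sets can be computed. At stage $s\ge n$, follow the line indicated by the stages from $n$ to $s$. For lines 2–4, enumerate only elements of $C_s$ at that stage. A change from line 4 to line 3 enlarges the set. At a change to line 1, everything enumerated so far lies in $C_s\subseteq B\subseteq B'$. No other change is possible.

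In outcome 1 both learners conjecture $\mathcal N$ and then $C$, as required. In the other outcomes their conjectures form constant blocks, some possibly empty, in the order
$$\mathbf M:\ \ \mathcal N,\ B,\ E,\ C,\ Z,\ G;\qquad\qquad\mathbf M':\ \ \mathcal N,\ B',\ E,\ C,\ Z,\ G.$$
The block $Z$ occurs only in outcome 4, where $Z\subseteq C$. We check each possible target.

*Target $E$, in outcome 2 or 4.* Both learners end in the block $E$ and make no return.

*Target $C$, in outcome 3.* Both end in the block $C$. They make no return, since $B$, $B'$ and $E$ are finite.

*Target $Z$, in outcome 4.* Both end in the block $Z$. Since $B$ and $E$ are finite, $\mathbf M$ can return only to $Z$, so it is Wr-decisive. If $Z\in\mathcal S_e$, then $Z\ne Z'=B'$ by $(*)$. As $Z$ also differs from $\mathcal N$ and $E$, the learner $\mathbf M'$ never abandons $Z$.

*Target $G$, in outcome 4 with $Z=Z'$.* Both end in the block $G$, and neither conjectures $G$ earlier. So $\mathbf M'$ is non U-shaped. By $(*)$ we have $B\ne Z$, so $\mathbf M$ makes no return at all.

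This proves the claim. Hence $\mathcal S$ witnesses (a) and $\mathcal S'$ witnesses (b). ∎

**Corollary 18** $\mathbf{DecBc}\subset\mathbf{WrDBc}\cap\mathbf{NUShBc}$. *The two sides contain the same members of $\mathbf{TxtFex}_a$ if and only if $a\le2$.*

## 7 Combinations of the Criteria

For $\mathcal L\in\mathbf{TxtBc}$, let $v(\mathcal L)$ be the least $a\in\{1,2,\dots,*\}$ with $\mathcal L\in\mathbf{TxtFex}_a$, or $\infty$ if there is none. Each such class has exactly one of six *types*:

- (i) it is in **DecEx**;
- (ii) it is in **DecBc** but not in **DecEx**;
- (iii) it is in **NUShBc** but not in **WrDBc**;
- (iv) it is in both **WrDBc** and **NUShBc**, but not in **DecBc**;
- (v) it is in **WrDBc** but not in **NUShBc**;
- (vi) it is in neither **WrDBc** nor **NUShBc**.

By Theorems 3(c) and 11, three data determine membership in every criterion of [6, Figure 1]: the value $v(\mathcal L)$, membership in $\mathbf{OGDFex}_*$, and the type.

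**Theorem 19** *Exactly the following combinations occur.*

| $v(\mathcal L)$ | Types inside $\mathbf{OGDFex}_*$ | Types outside $\mathbf{OGDFex}_*$ |
|---|---|---|
| $1$ | (i), (ii), (iii) | none |
| $2$ | (ii), (iii) | (ii), (iii) |
| each of $3,4,\dots,*$ | (ii), (iii) | (ii)–(vi) |
| $\infty$ | none | (ii)–(vi) |

**Proof.** The definitions and Theorems 3(b) and 13 exclude all other combinations. For $v=1$, type (i) is realized by $\{\mathcal N\}$, and type (ii) by Theorem 5.

We obtain the rest as unions of building blocks. Put $N_i=\{4x+i\mid x\in\mathcal N\}$ for $i=1,2,3$. The members of $\mathcal S$ and $\mathcal S'$ lie in $N_1$.

*The classes $\mathcal V_v$.* Let $\mathcal C_1=\{\mathcal N\}$. Take $\mathcal C_n$ from Theorem 3(d) for $n\geq2$, and put $\mathcal C_*=\bigcup_{n\ge2}\mathcal C_n$. These classes are thin and lie in $\mathbf{OGDFex}_*$, so they lie in **DecBc** by Theorem 13.

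Let $\mathcal C_\infty=\{K\cup F\mid F\text{ finite}\}$, where $K$ is the halting set. This standard example [15] is learned decisively by conjecturing $K$ together with the data. It is not in $\mathbf{TxtFex}_*$. Otherwise take a guess for $K$ as in Lemma 9(a). Then $x\notin K$ exactly when $K\cup\{x\}$ refutes this guess, which is an r.e. condition.

Let $\mathcal V_v$ be the image of $\mathcal C_v$ under $x\mapsto4x+2$. Then $v(\mathcal V_v)=v$, and the learners for $\mathcal C_v$ translate to learners for $\mathcal V_v$.

*The class $\mathcal O$.* This class consists of the sets
$$L_i=\{4\langle i,x\rangle+3\mid x\in\mathcal N\},\qquad S_i=\{4\langle i,x\rangle+3\mid x\le\mathrm{card}(W_i)\}.$$
It is the image in $N_3$ of the $\mathbf{TxtFex}_2$ class of [6, Theorem 31]. That class is thin, so Theorem 13 gives a decisive learner, which translates to $\mathcal O$.

The argument of [6] still shows $\mathcal O\notin\mathbf{OGDFex}_*$. Given such a learner, Lemma 9 implies that $W_i$ is infinite exactly when some alternating guess $(\alpha,D)$ with $\mathrm{content}(\alpha)\subseteq S_i$ fits $L_i$. This is a $\Sigma_2$ condition, whereas $\{i\mid W_i\text{ is infinite}\}$ is $\Pi_2$-complete.

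*The class $\mathcal B$.* Take $\mathcal B_0\in\mathbf{TxtEx}-\mathbf{DecBc}$. Replace each member $L$ by $\{0\}\cup\{x+1\mid x\in L\}$ to obtain $\mathcal B$. Then $\mathcal B$ is in **TxtEx**, and hence in **OGDEx** and **NUShBc**.

Suppose $\mathcal B\in\mathbf{WrDBc}$. By Theorem 13 it has a decisive learner. On a text for a member of $\mathcal B_0$, simulate this learner on the correspondingly coded text. At time $n$, decode its latest conjecture that is seen within $n$ steps to contain 0 and another number. Conjecture $\emptyset$ until there is such a conjecture and a datum has appeared. The selected positions are nondecreasing, and they tend to infinity if the target is nonempty. Decoding is injective on the selected sets and never gives $\emptyset$. So $\mathcal B_0\in\mathbf{DecBc}$, a contradiction.

*Unions.* Consider a union of at most one block on each $N_i$, possibly together with $\mathcal B$. The learners given for the block on $N_i$ conjecture only subsets of $N_i$ once they have seen a datum from $N_i$. Combine them as follows. Begin with the conjecture $\{4\}$. If the first datum lies in an $N_i$ that carries a block, follow that block's learner, treating data outside $N_i$ as pauses. If $\mathcal B$ is present and 0 appears, switch permanently to its learner.

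For a target inside $N_i$, the conjecture $\{4\}$ never recurs. For a target in $\mathcal B$, all conjectures before the switch omit 0, so none of them contains the target. Therefore the union lies in **TxtBc**, $\mathbf{TxtFex}_a$, $\mathbf{OGDFex}_*$ or **NUShBc** exactly when all its blocks do. If $\mathcal B$ is absent, the same holds for **WrDBc** and **DecBc**.

To realize a remaining entry of the table, start with $\mathcal V_v$, and add $\mathcal O$ if the entry lies outside $\mathbf{OGDFex}_*$. Then add nothing for type (ii), $\mathcal B$ for type (iii), $\mathcal S$ for type (iv), $\mathcal S'$ for type (v), and both $\mathcal S'$ and $\mathcal B$ for type (vi). ∎

## 8 Summary and Open Problems

The need to return cannot always be attributed to one kind of return. For the class $\mathcal S$, returns to correct conjectures are avoidable and so are returns to wrong ones, yet every learner makes one or the other. This cannot happen within $\mathbf{TxtFex}_2$ or $\mathbf{OGDFex}_*$.

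For the class of Theorem 5 there is a similar choice between decisiveness and syntactic convergence. No such choice arises between a bound on vacillation and OG-decisiveness of a vacillatory learner. Theorem 19 decides every inclusion between Boolean combinations of the criteria in [6, Figure 1].

We leave two questions open.

(a) Is there an indexed family of recursive languages in $(\mathbf{WrDBc}\cap\mathbf{NUShBc})-\mathbf{DecBc}$?

(b) Which combinations occur when the consistent criteria of [6, Section 7] are added to the table?
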